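\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\s}{\mathbf S}
\newcommand{\PO}{P_{\Omega}}
\newcommand{\PP}{P_{\Omega}^{\perp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rnk}{rank}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\mini}{minimize}

\title{A sharp global convergence rate for Soft-Impute on arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-Impute is known to converge to a solution of the nuclear norm
regularized matrix completion problem. We determine its rate when the
entries of an arbitrary matrix are observed independently with probability
$p$. Suppose the regularization parameter exceeds the largest observed row
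or column norm by a polylogarithmic factor. Then with high probability the
solution is unique, and every iteration, including the first, multiplies the
error in the imputed entries by at most $1-(1-\eps)p$. We assume nothing
about rank, incoherence, noise or strict complementarity. The factor $1-p$
is optimal, and so is the range of the parameter, up to logarithms.
\end{abstract}

\section{Introduction}
Recommender systems, like many other sources of data, produce a matrix
$X_{m\times n}$ that is known only on a set $\Omega$ of entries. A standard
way to predict the remaining entries is to solve
\begin{equation}\label{crit}
\mini_Z\quad f_\lambda(Z)=\tfrac12\|\PO(X-Z)\|_F^2+\lambda\|Z\|_* ,
\end{equation}
where $\PO$ sets the entries outside $\Omega$ to zero and $\|Z\|_*$ is the
nuclear norm. The \textbf{Soft-Impute} algorithm of Mazumder, Hastie and
Tibshirani \cite{MHT09} fills in the missing entries from the current
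estimate $Z^k$, and soft-thresholds the singular values to obtain $Z^{k+1}$.
Their Theorem~1 says that $Z^k$ converges to a solution $\hat Z_\lambda$ of
(\ref{crit}). It gives no rate.

The objective converges at the rate $O(1/k)$ \cite{MHT10,BT09}. Since
$f_\lambda$ is not strongly convex, this does not tell us how accurate the
imputed entries are. Eventual linear convergence holds under
strict-complementarity conditions on the solution \cite{ZS17,LFP17}, with
constants that depend on the instance. Without such a condition the
underlying error bound can fail \cite{ZS17}.

Explicit geometric rates are known for related procedures. For nearly
low-rank matrices, \cite{ANW12} prove geometric convergence for a version of
(\ref{crit}) with an entrywise constraint, but only down to a statistical
tolerance. \cite{McR24} proves linear convergence of a rank-projected
iteration under the restricted isometry property, which entry sampling does
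not have. \cite{VCR21} find the local rate of hard thresholding.
On the statistical side, \cite{Klo15} studies Soft-Impute with truncated
entries, and \cite{CCFMY20} analyze the solution of (\ref{crit}) when $X$ is
an incoherent low-rank matrix plus independent noise.

In this paper we obtain a global linear rate for the unmodified algorithm,
with no model for $X$. Let each entry be observed independently with
probability $p\ge1/(m+n)$, and let $\beta$ be the largest Euclidean norm of
a row or column of $\PO X$. Theorem~\ref{thm:main} shows that with high
probability, simultaneously for all
\begin{equation}\label{range}
\lambda\ \ge\ K\,\beta\,\log^4(m+n),
\end{equation}
the solution is unique, and the iterates started at zero satisfy
\begin{equation}\label{rate}
\|Z^{k+1}-\hat Z_\lambda\|_F\le\bigl(1-(1-\eps)p\bigr)^{k}\,
\|\hat Z_\lambda\|_F\qquad\text{for all }k\ge0 .
\end{equation}
Here $\eps\in(0,1)$ is arbitrary and $K$ depends only on $\eps$. The rate
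involves neither the dimensions nor the rank or singular values of the
solution. In particular it persists at the values of $\lambda$ where the
rank changes. The theorem also covers warm starts, and unequal sampling
probabilities that may depend on $X$.

The rate has a simple interpretation. If $\PO$ is replaced by its
expectation, the error is multiplied by exactly $1-p$ at each step. This is
the fraction of missing information, familiar from the local theory of the
EM algorithm \cite{DLR77}. Theorem~\ref{thm:lower} shows that it cannot be
improved, and that a bound of the form (\ref{rate}) can fail when
$\lambda=o(\beta)$. For an $n\times n$ matrix of ratings in $\{1,\ldots,5\}$
with $np\gg\log n$, the regularization path begins at $\lambda\asymp np$, and
(\ref{range}) covers it down to $\lambda\asymp\sqrt{np}\log^4n$. Up to
logarithms, this is the level used in the statistical theory for bounded
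data \cite{KLT11,Klo15}.

The main difficulty is that the singular subspaces of $\hat Z_\lambda$ depend
on $\Omega$, and there is no true low-rank matrix to compare them with. We
use the leave-one-out idea, as do \cite{DC20,CCFMY20}, but we leave out
arbitrary sets of rows, and our stability estimate (Lemma~\ref{lem:stable})
needs no spectral gap. This leads to a restricted strong convexity inequality
(Lemma~\ref{lem:rsc}). Unlike that of \cite{NW12}, it involves row and column
norms in place of the largest entry, and its remainder term vanishes on the
tangent space at the solution. Row and column norms are quantities that
Soft-Impute controls automatically.

\section{Algorithm and Convergence analysis}
\subsection{Notation}
Put $N=m+n$, $L=\log N$ and $\PP A=A-\PO A$. We write $\|A\|$ for the
spectral norm and $\ip AB=\tr(A^\top B)$. The rows and columns of $A$ are
$A_{i\cdot}$ and $A_{\cdot j}$, and $A_I$ is obtained from $A$ by setting the
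rows outside $I$ to zero. Define
\[
b(A)=\max\Bigl\{\max_i\|A_{i\cdot}\|,\ \max_j\|A_{\cdot j}\|\Bigr\},
\qquad \beta=b(\PO X).
\]
The matrix $X$ is fixed and arbitrary. Each pair $(i,j)$ belongs to $\Omega$
independently with probability $p_{ij}$, where
\begin{equation}\label{model}
1/N\le p\le p_{ij}\le\kappa p .
\end{equation}
Fix $\eps\in(0,1)$ and $\kappa\ge1$. The letters $C,c$ denote positive
constants that depend only on $\eps$ and $\kappa$ and may change from line to
line. They do not depend on the constant $K$ in (\ref{range}). We take $K$
and $N$ sufficiently large in terms of $\eps$ and $\kappa$; small $N$ is
treated in the proof of Theorem~\ref{thm:main}. With $g=1/(KL^4)$, condition
(\ref{range}) reads $\beta\le g\lambda$.

Let $q=\lceil\log_2N\rceil+1$. On $[0,1]$ we use the nondecreasing functions
\[
\phi(x)=\min(1,2x)^q,\qquad \chi(x)=\min(1,2x)^{q-1}.
\]
They satisfy
\begin{equation}\label{phichi}
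\phi\le\chi\le2\phi+\sqrt p,\qquad \phi(x)^2\le4x\chi(x)^2,\qquad
0\le\phi'\le2q\chi\ \text{ a.e.}
\end{equation}
For the upper bound on $\chi$, note that $\chi\le2\phi$ when $x\ge1/4$, and
$\chi\le2^{1-q}\le1/N$ otherwise.

Functions act on symmetric matrices through their eigenvalues. Suppose $B$
and $\tilde B$ have orthonormal eigenbases $(v_k)$ and $(\tilde v_l)$, with
eigenvalues $x_k$ and $y_l$. Then for any function $h$,
\begin{equation}\label{eig}
v_k^\top\bigl(h(B)-h(\tilde B)\bigr)\tilde v_l
=\bigl(h(x_k)-h(y_l)\bigr)\ip{v_k}{\tilde v_l}.
\end{equation}

\subsection{Nuclear norm regularization}
Recall that $G\in\partial\|Z\|_*$ if and only if $\|G\|\le1$ and
$\ip GZ=\|Z\|_*$. A matrix $\hat Z$ solves (\ref{crit}) if and only if the
scaled residual $G=\PO(X-\hat Z)/\lambda$ lies in $\partial\|\hat Z\|_*$.
For this $G$ define
\[
\Phi=\phi(GG^\top),\qquad\Psi=\phi(G^\top G),\qquad
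D(Z)=\|Z\|_*-\ip GZ\ge0 .
\]
The matrices $\Phi$ and $\Psi$ are smoothed projections onto the leading
singular subspaces of $G$. We add a subscript $\lambda$ when needed. For
$\lambda=\infty$ we set $G$, $\Phi$ and $\Psi$ to zero.

\begin{lem}\label{lem:basic}
The following hold for every $\Omega$, every $\lambda>0$ and every solution
$\hat Z$.
\begin{enumerate}
\item[(a)] $G$ does not depend on the choice of $\hat Z$. For
$\mu\in(0,\infty]$, both $\|\Phi_\lambda-\Phi_\mu\|_F$ and
$\|\Psi_\lambda-\Psi_\mu\|_F$ are at most $4q\|\PO X\|_F\,|1/\lambda-1/\mu|$.
\item[(b)] $\Phi\hat Z=\hat Z=\hat Z\Psi$, $\ b(\PO\hat Z)\le\beta$ and
$b(G)\le\beta/\lambda$.
\item[(c)] $\|(\Id-\Phi)(Z-\hat Z)(\Id-\Psi)\|_*\le4D(Z)$ for all $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) If $A=\PO A$ and $\|A\|\le1$, then
$\ip{\PO X/\lambda-G}{A-G}=\ip{\hat Z}{A-G}/\lambda\le0$. So $G$ is the
Euclidean projection of $\PO X/\lambda$ onto the convex set of such $A$. In
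Frobenius norm this projection is $1$-Lipschitz, the maps $G\mapsto GG^\top$
and $G\mapsto G^\top G$ are $2$-Lipschitz on that set, and $\phi$ is
$2q$-Lipschitz by (\ref{eig}).

(b) Let $\hat Z=U\Sigma V^\top$ be a compact SVD. The subgradient condition
forces $GV=U$ and $G^\top U=V$. Since $\phi(1)=1$, the first claim follows.
Next, $\PO X=\PO\hat Z+\lambda G$, and the $i$th rows of the two summands have
inner product $(G\hat Z^\top)_{ii}=(U\Sigma U^\top)_{ii}\ge0$. Hence each of
these rows has norm at most $\beta$. Columns are treated in the same way.

(c) On $[0,1]$ we have $(1-\phi(x))^2\le2(1-x)$. For unit vectors $u,v$ this
gives
\[
\|(\Id-\Psi)v\|^2\le2(1-\|Gv\|^2)\le4(1-\|Gv\|)\le4(1-u^\top Gv).
\]
The same bound holds for $\|(\Id-\Phi)u\|^2$, and hence for
$\|(\Id-\Phi)uv^\top(\Id-\Psi)\|_*$. Sum over the SVD of $Z$, and use
$(\Id-\Phi)\hat Z=0$.
\end{proof}

\subsection{Algorithm}
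Let $\s_\lambda(W)$ be obtained from $W$ by replacing each singular value $d$
by $\max(d-\lambda,0)$. It minimizes $\frac12\|W-Z\|_F^2+\lambda\|Z\|_*$ over
$Z$ \cite{CCS10}. For fixed $\lambda$, \textbf{Soft-Impute} is the iteration
\begin{equation}\label{iter}
Z^{k+1}=\s_\lambda(W^k),\qquad W^k=\PO X+\PP Z^k .
\end{equation}
Equivalently,
\begin{equation}\label{sub}
Z^{k+1}=W^k-\lambda G^{k+1},\qquad G^{k+1}\in\partial\|Z^{k+1}\|_* .
\end{equation}
The starting point $Z^0$ is either zero or the output for the previous value
of $\lambda$ on a grid.

\begin{lem}\label{lem:step}
Let $\hat Z$ be a solution and $H^k=Z^k-\hat Z$. For all $k\ge0$,
\begin{enumerate}
\item[(a)] $b(Z^k)^2\le b(Z^0)^2+k\beta^2$;
\item[(b)] $\|H^{k+1}\|_F^2+\lambda D(Z^{k+1})\le
\|\PP H^k\|_F\|\PP H^{k+1}\|_F$, and so $\|H^{k+1}\|_F\le\|\PP H^k\|_F$;
\item[(c)] $f_\lambda(Z^{k+1})\le f_\lambda(Z)+\frac12\|\PP(Z^k-Z)\|_F^2$
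for every $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We can write $\s_\lambda(W)=WQ_1=Q_2W$ with $\|Q_1\|,\|Q_2\|\le1$. Hence
$b(Z^{k+1})^2\le b(W^k)^2\le\beta^2+b(Z^k)^2$.

(b) Subtracting $\hat Z=\PO X+\PP\hat Z-\lambda G$ from (\ref{sub}) gives
$\PP H^k=H^{k+1}+\lambda(G^{k+1}-G)$. Take the inner product with $H^{k+1}$,
and note that
\[
\ip{G^{k+1}-G}{H^{k+1}}=D(Z^{k+1})+\|\hat Z\|_*-\ip{G^{k+1}}{\hat Z}
\ge D(Z^{k+1}).
\]

(c) This is the surrogate argument of \cite{MHT09}. The right side equals
$\frac12\|W^k-Z\|_F^2+\lambda\|Z\|_*$. It is minimized at $Z^{k+1}$, where it
is at least $f_\lambda(Z^{k+1})$.
\end{proof}

\subsection{Convergence analysis}
We first show that each row and each column of $\Omega$ samples the leading
subspaces of $G$ faithfully (Lemmas~\ref{lem:reg}--\ref{lem:path}). We then
pass from single rows to whole matrices
(Lemmas~\ref{lem:net}--\ref{lem:rsc}), and finally apply Lemma~\ref{lem:step}.

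Let $M_i$ be the $n\times n$ diagonal matrix with entries
$\mathbf 1\{(i,j)\in\Omega\}$, and $\bar M_i$ the one with entries $p_{ij}$.
Define the $m\times m$ matrices $M^j$ and $\bar M^j$ for column $j$
analogously. Put
\[
\rho_\lambda=\max\Bigl\{\max_i\|\Psi(M_i-\bar M_i)\Psi\|,\
\max_j\|\Phi(M^j-\bar M^j)\Phi\|\Bigr\}.
\]
We call a pattern $\Omega$ \emph{$\lambda$-regular} if $\beta\le g\lambda$
and $\rho_\lambda\le p/2$. Every pattern is $\infty$-regular. The next two
lemmas are deterministic.

\begin{lem}\label{lem:reg}
Let $\Omega$ be $\lambda$-regular, with $\lambda<\infty$. Then
\begin{enumerate}
\item[(a)] $\|A\chi(G^\top G)\|_F+\|\chi(GG^\top)A\|_F\le C\sqrt p\,\|A\|_F$
whenever $A=\PO A$;
\item[(b)] $b(\Phi)$ and $b(\Psi)$ are at most $C\sqrt p\,\beta/\lambda$;
\item[(c)] $b(\hat Z)\le\sqrt{2/p}\,\beta$ for every solution $\hat Z$.
\end{enumerate}
\end{lem}
\begin{proof}
By symmetry it is enough to treat rows. We have
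$\|\Psi M_i\|^2=\|\Psi M_i\Psi\|\le(\kappa+\frac12)p$. So if $x=M_ix$, then
(\ref{phichi}) gives
\[
\|\chi(G^\top G)x\|\le2\|\Psi x\|+\sqrt p\,\|x\|\le C\sqrt p\,\|x\| .
\]
Applying this to the rows of $A$ proves (a). Applying it to the rows of $G$,
and using (\ref{phichi}) and Lemma~\ref{lem:basic}(b), we get
\[
\|\Phi e_i\|^2\le4e_i^\top GG^\top\chi(GG^\top)^2e_i
=4\|\chi(G^\top G)G^\top e_i\|^2\le Cp\beta^2/\lambda^2 .
\]
Finally, $z=\hat Z^\top e_i$ satisfies $\Psi z=z$, so
$\beta^2\ge z^\top M_iz\ge z^\top\bar M_iz-\frac p2\|z\|^2\ge\frac p2\|z\|^2$.
\end{proof}

\begin{lem}\label{lem:stable}
Let $\Omega$ and $\tilde\Omega$ be $\lambda$-regular patterns that agree
outside a set $I$ of rows. Mark the quantities belonging to $\tilde\Omega$
with a tilde. Then
\[
\|\Psi-\tilde\Psi\|_F\le CL^2g\sqrt{p|I|} .
\]
The same statement holds for $\Phi$ and a set of columns.
\end{lem}
\begin{proof}
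We may assume $\lambda<\infty$. Let $Z,\tilde Z$ be solutions for the two
patterns, and put
\[
B=G^\top G,\quad\tilde B=\tilde G^\top\tilde G,\quad
\Gamma=(G-\tilde G)_{I^c},\quad\delta=\|\Psi-\tilde\Psi\|_F,\quad
\sigma=g\sqrt{p|I|}.
\]
Lemmas~\ref{lem:basic}(b) and \ref{lem:reg} give
\begin{equation}\label{rowsI}
\|G_I\Psi\|_F\le\|G_I\chi(B)\|_F\le C\sigma,\qquad
\|Z_I\|_F\le\sqrt2\,\lambda\sigma/p ,
\end{equation}
and the same bounds with tildes.

We first bound $\Gamma$. It is supported on $\Omega\cap\tilde\Omega$, and
$\lambda\Gamma=-(\PO(Z-\tilde Z))_{I^c}$. Since subgradients are monotone,
$\ip{G-\tilde G}{Z-\tilde Z}\ge0$, that is,
\[
\lambda\|\Gamma\|_F^2\le\ip{G_I-\tilde G_I}{Z_I-\tilde Z_I}.
\]
Expand the right side into four terms. Using
$\tilde Z_I=\tilde Z_I\tilde\Psi$, $\|G_I\|\le1$ and (\ref{rowsI}), we have
\[
|\ip{G_I}{\tilde Z_I}|\le\|G_I\tilde\Psi\|_F\|\tilde Z_I\|_F
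\le(C\sigma+\delta)\sqrt2\,\lambda\sigma/p .
\]
The other three terms obey the same bound. Therefore
\begin{equation}\label{Gamma}
p\|\Gamma\|_F^2\le C\sigma(\sigma+\delta).
\end{equation}

Next we bound $\delta$, by an inequality of Stroock--Varopoulos type. Let
$\omega(x)=\int_0^x\phi'(y)^2dy$. By Cauchy--Schwarz,
$(\phi(x)-\phi(y))^2\le(x-y)(\omega(x)-\omega(y))$. So (\ref{eig}) gives
\begin{equation}\label{SV}
\delta^2\le\ip{B-\tilde B}{\omega(B)-\omega(\tilde B)} .
\end{equation}
From (\ref{phichi}) we also have
\begin{equation}\label{omega}
0\le\omega\le2q\chi^2,\qquad
|\omega(x)-\omega(y)|\le2q\bigl(\chi(x)+\chi(y)\bigr)|\phi(x)-\phi(y)| .
\end{equation}
Write $B-\tilde B=G_I^\top G_I-\tilde G_I^\top\tilde G_I+E$, where
\[
E=\Gamma^\top G+\tilde G^\top\Gamma=\Gamma^\top\tilde G+G^\top\Gamma .
\]
Positive semidefinite matrices have nonnegative inner products, so the cross
terms can be dropped in
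\[
\ip{G_I^\top G_I-\tilde G_I^\top\tilde G_I}{\omega(B)-\omega(\tilde B)}
\le\ip{G_I^\top G_I}{\omega(B)}
+\ip{\tilde G_I^\top\tilde G_I}{\omega(\tilde B)}\le Cq\sigma^2 .
\]
The last step uses (\ref{omega}) and (\ref{rowsI}). For the remaining term,
$E\chi(B)=\Gamma^\top\chi(GG^\top)G+\tilde G^\top\Gamma\chi(B)$, and
Lemma~\ref{lem:reg}(a) gives $\|E\chi(B)\|_F\le C\sqrt p\,\|\Gamma\|_F$. The
second expression for $E$ gives the same bound for $\|E\chi(\tilde B)\|_F$.
As $E$ is symmetric, (\ref{eig}), (\ref{omega}) and Cauchy--Schwarz yield
\[
|\ip E{\omega(B)-\omega(\tilde B)}|
\le2q\delta\bigl(\|\chi(B)E\|_F+\|E\chi(\tilde B)\|_F\bigr)
\le Cq\delta\sqrt p\,\|\Gamma\|_F .
\]
Substituting in (\ref{SV}) and using (\ref{Gamma}), we obtain
$\delta^2\le Cq\sigma^2+Cq^2p\|\Gamma\|_F^2\le Cq^2\sigma(\sigma+\delta)$.
Hence $\delta\le Cq^2\sigma$.
\end{proof}

We can now define the leave-out matrices. Fix an ordering of all patterns.
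Given $\lambda$ and a set $I$ of rows, take the first $\lambda$-regular
pattern that agrees with $\Omega$ outside the rows $I$, and let $\Psi^I$ be
its matrix $\Psi$. Put $\Psi^I=0$ if there is no such pattern. Then $\Psi^I$
is \emph{independent of the rows $I$ of $\Omega$}. Define $\Phi^J$ for a set
$J$ of columns in the same way. Let
\begin{equation}\label{defa}
a=C_1L^2g\sqrt p=\frac{C_1\sqrt p}{KL^2},
\end{equation}
with $C_1=C_1(\kappa)$ large enough. By Lemmas~\ref{lem:reg} and
\ref{lem:stable}, we always have $b(\Psi^I),b(\Phi^J)\le a$, and if $\Omega$
is $\lambda$-regular then
\begin{equation}\label{loo}
b(\Phi),\,b(\Psi)\le a,\qquad\|\Psi-\Psi^I\|_F\le a\sqrt{|I|},\qquad
\|\Phi-\Phi^J\|_F\le a\sqrt{|J|}.
\end{equation}
To treat all $\lambda$ at once we use the nonrandom set
\[
\Lambda_0=\{\infty\}\cup\{N^4|X_{ij}|/l:\ X_{ij}\ne0,\ l=1,\ldots,N^4\},
\qquad|\Lambda_0|\le N^6 .
\]

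\begin{lem}\label{lem:path}
With probability at least $1-N^{-20}$, the following holds for all
$\lambda>0$ with $\beta\le g\lambda$. The pattern $\Omega$ is
$\lambda$-regular. It is also $\mu$-regular for some $\mu\in\Lambda_0$ such
that $\|\Phi_\lambda-\Phi_\mu\|_F$ and $\|\Psi_\lambda-\Psi_\mu\|_F$ are at
most $N^{-2}$.
\end{lem}
\begin{proof}
We use the matrix Bernstein inequality \cite{Tro12}: if $S_j$ are independent,
centered, symmetric matrices of order at most $N$, with $\|S_j\|\le R$ and
$\|\sum_j\mathbb ES_j^2\|\le v$, then
\[
\mathbb P\Bigl(\bigl\|\textstyle\sum_jS_j\bigr\|\ge y\Bigr)
\le2N\exp\bigl(-y^2/(2v+2Ry/3)\bigr).
\]
Fix $\mu\in\Lambda_0$ and a row $i$, and condition on the other rows. If
$w_j$ are the columns of $\Psi^{\{i\}}$, then
\[
\Psi^{\{i\}}(M_i-\bar M_i)\Psi^{\{i\}}
=\sum_j\bigl(\mathbf 1\{(i,j)\in\Omega\}-p_{ij}\bigr)w_jw_j^\top .
\]
Here we may take $R=a^2$ and $v=\kappa pa^2$. So the norm exceeds $p/8$ with
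probability at most $2N\exp(-cK^2L^4)$. With probability at least
$1-N^{-20}$, this happens for no $\mu\in\Lambda_0$ and no row, and the
analogous event happens for no column. We work on this event.

Suppose $\mu\in\Lambda_0$ and $\Omega$ is $\mu$-regular. Then
$\|\Psi-\Psi^{\{i\}}\|\le a$ and $\|(M_i-\bar M_i)\Psi\|\le C\sqrt p$. Hence
\[
\|\Psi(M_i-\bar M_i)\Psi\|\le p/8+Ca\sqrt p+a^2\le p/4 ,
\]
and similarly for columns. Thus on $\Lambda_0$ regularity implies the
stronger bound $\rho_\mu\le p/4$.

We finish by moving along the regularization path. If $\PO X=0$, take
$\mu=\infty$. Otherwise let $x=\max_{(i,j)\in\Omega}|X_{ij}|$, so that
$\lambda\ge x$. Put $\mu_0=\infty$ and $\mu_l=N^4x/l$, and let $l_*\le N^4$
be the last index with $\mu_{l_*}\ge\lambda$. In the list
$\mu_0,\ldots,\mu_{l_*},\lambda$, consecutive reciprocals differ by at most
$1/(N^4x)$. Since $\|\PO X\|_F\le Nx$, Lemma~\ref{lem:basic}(a) shows that
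$\Phi$ and $\Psi$ change by at most $4qN^{-3}\le N^{-2}$ at each step. So
$\rho$ changes by at most $2N^{-2}\le p/4$. Regularity at one member of the
list therefore implies regularity at the next, and it holds at $\mu_0$. Take
$\mu=\mu_{l_*}$.
\end{proof}

An \emph{$h$-net} for a family of $m\times n$ matrices is a finite set of
matrices that approximates each member of the family to within $h$ in every
entry. We refer to rows and columns together as the $N$ \emph{lines}, and
index them by $\ell$. The next lemma turns two known mistake bounds into
nets. Part (a) is the perceptron argument (see \cite{Zha02}), and part (b) is
the matrix multiplicative weights argument of \cite{TRW05,HKS12}.

\begin{lem}\label{lem:net}
Let $h>0$.
\begin{enumerate}
\item[(a)] Fix vectors $z_{ij}$ of norm at most $a$. The matrices
$(\ip y{z_{ij}})$ with $\|y\|\le R$ have an $h$-net of size at most
$\exp(2La^2R^2/h^2)$.
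\item[(b)] Consider the matrices $(\ip{x_i}{x_j})$, where each line $\ell$
carries a vector $x_\ell$, with $\|x_\ell\|^2\le\theta$ and
$\sum_\ell\|x_\ell\|^2\le\tau$. They have an $h$-net of size at most
$\exp(4L^2\theta\tau/h^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
In both cases we correct an approximation as long as some entry is wrong by
more than $h$. A correction is determined by the entry and the sign of the
error. So if at most $k$ corrections are needed, there are at most
$(2mn+1)^k\le N^{2k}$ possible outcomes.

(a) Start from $\hat y=0$, and correct by adding $\pm hz_{ij}/a^2$. Each
correction lowers $\|y-\hat y\|^2$ by at least $h^2/a^2$.

(b) We may assume $0<\tau\le N\theta$. The Gram matrix $Q$ of the $x_\ell$
lies in the convex set $\mathcal K$ of positive semidefinite $N\times N$
matrices with diagonal entries at most $\theta$ and trace at most $\tau$. Let
$\Ent(Q,P)=\tr(Q\log Q-Q\log P-Q+P)\ge0$. Start from $P=(\tau/N)\Id$, for
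which $\Ent(Q,P)\le\tau L$.

Suppose $|Q_{ij}-P_{ij}|>h$ for a row $i$ and a column $j$. Then
$\eta=h/(2\theta)\le1$. Let $A=\pm(e_ie_j^\top+e_je_i^\top)$, with the sign of
$Q_{ij}-P_{ij}$, and let $\tilde P=\exp(\log P+\eta A)$. The Golden--Thompson
inequality gives
$\tr\tilde P\le\tr(Pe^{\eta A})\le\tr P(\Id+\eta A+\eta^2A^2)$. Hence
\[
\Ent(Q,\tilde P)-\Ent(Q,P)\le-\eta\ip{Q-P}A+\eta^2\tr(PA^2)
\le-2\eta h+2\eta^2\theta=-\frac{h^2}{2\theta}.
\]
Replace $P$ by the minimizer of $\Ent(\cdot,\tilde P)$ on $\mathcal K$. This
matrix is positive definite, and by the Pythagorean inequality for Bregman
projections the new value of $\Ent(Q,P)$ is at most $\Ent(Q,\tilde P)$. So
there are at most $2\theta\tau L/h^2$ corrections.
\end{proof}

Entrywise nets give lower bounds with a relative error, in the spirit of
\cite{SST10}.

\begin{lem}\label{lem:count}
Let $t>0$ and $r\ge1$. Let $\mathcal F$ be a nonrandom family of matrices
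with entries in $[-2t,2t]$. Suppose it has an $h$-net of size at most
$\exp(CL^2rt^2/h^2)$ for every $h>0$. Then, for a constant
$C'=C'(C,\eps)$, with probability at least $1-N^{-30r}$,
\[
\|\PO F\|_F^2\ge(1-\eps/2)\,p\|F\|_F^2-C'L^3rt^2
\qquad\text{for all }F\in\mathcal F .
\]
\end{lem}
\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\eta)^3(1+\eta)^{-4}\ge1-\eps/2$. For a fixed
set $S$ of entries, $\mathbb Ee^{-\eta|S\cap\Omega|}\le e^{-\eta(1-\eta)p|S|}$.
Hence
\begin{equation}\label{chernoff}
\mathbb P\bigl(|S\cap\Omega|<(1-\eta)p|S|-z/\eta\bigr)\le e^{-z}.
\end{equation}
Let $h_k=2t(1+\eta)^{-k}$, and let $k_1=O(L/\eta)$ be the first index with
$h_{k_1}\le t/N$. For each $0\le k\le k_1$ and each member $\hat F$ of an
$\eta h_k$-net, apply (\ref{chernoff}) to $S=\{(i,j):|\hat F_{ij}|>h_k\}$ with
$z=z_k=C_2L^2rt^2/h_k^2$. Since $t^2/h_k^2\ge1/4$, the total probability of
failure is at most $N^{-30r}$ for a large enough $C_2=C_2(C,\eps)$. If there
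is no failure, then for all $F\in\mathcal F$ and $k\le k_1$,
\[
\#\{(i,j)\in\Omega:|F_{ij}|>(1-\eta)h_k\}\ \ge\
(1-\eta)p\,\#\{(i,j):|F_{ij}|>(1+\eta)h_k\}-z_k/\eta .
\]
Multiply by $h_k^2-h_{k+1}^2$ and sum over $k$. The quantity
$\sum_{k\le k_1}(h_k^2-h_{k+1}^2)\mathbf 1\{y>h_k\}$ is at most $y^2$ for all
$y\ge0$, and at least $y^2/(1+\eta)^2-t^2/N^2$ for $0\le y\le2t$. Therefore
\[
\frac{\|\PO F\|_F^2}{(1-\eta)^2}\ge
\frac{(1-\eta)p\|F\|_F^2}{(1+\eta)^4}-t^2-(k_1+1)C_2L^2rt^2/\eta .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:rsc}
With probability at least $1-N^{-10}$, the following holds for all
$\lambda>0$ with $\beta\le g\lambda$. The pattern $\Omega$ is
$\lambda$-regular, and every matrix $H$ satisfies
\begin{equation}\label{rsc}
(1-\eps)\,p\|H\|_F^2\le\|\PO H\|_F^2
+CL^3\sqrt p\;b(H)\,\|(\Id-\Phi_\lambda)H(\Id-\Psi_\lambda)\|_* .
\end{equation}
\end{lem}
\begin{proof}
\emph{The event.} Fix $\mu\in\Lambda_0$, a power of two $t\in[N^{-2},1]$, an
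integer $r\ge1$, a set $I$ of at most $r$ rows, and a set $J$ that omits at
most $r$ columns. Let $\mathcal F$ consist of the matrices $F$ that vanish
outside $I\times J$, have entries in $[-2t,2t]$, and on $I\times J$ have the
form
\begin{equation}\label{family}
F_{ij}=(Y\Psi_\mu^I)_{ij}+\ip{x_i}{x_j},\qquad
\|Y\|_F^2\le\frac{rt^2}{a^2},\quad\|x_\ell\|^2\le6t,\quad
\sum_\ell\|x_\ell\|^2\le rt .
\end{equation}
Given the rows of $\Omega$ outside $I$, this family is nonrandom. The first
term in (\ref{family}) is the inner product of $Y$ with
$e_i(\Psi^I_\mu e_j)^\top$, which has norm at most $a$. Adding the
$h/2$-nets from the two parts of Lemma~\ref{lem:net} gives an $h$-net of size
at most $\exp(CL^2rt^2/h^2)$. So Lemma~\ref{lem:count} applies conditionally.
We also use the transposed families, built from the matrices $\Phi^J_\mu$.

For each $r$ there are at most $N^{2r}$ pairs $(I,J)$, at most $N$ values of
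$t$ and at most $N^6$ values of $\mu$. Hence, with probability at least
$1-N^{-10}$, the conclusion of Lemma~\ref{lem:count} holds for all these
families, and the conclusion of Lemma~\ref{lem:path} holds too. We work on
this event.

\emph{The weights.} Given $\lambda$, take $\mu$ from Lemma~\ref{lem:path},
and write $\Phi,\Psi$ for $\Phi_\mu,\Psi_\mu$. By homogeneity let
$\|H\|_F=1$. Decompose
\[
H=\Phi H+Y\Psi+H^\perp,\qquad Y=(\Id-\Phi)H,\qquad
H^\perp=(\Id-\Phi)H(\Id-\Psi).
\]
Then $\|Y\|_F\le1$. Put $\nu=\|H^\perp\|_*$. The SVD gives vectors $w_\ell$
with $H^\perp_{ij}=\ip{w_i}{w_j}$ and $\sum_\ell\|w_\ell\|^2=2\nu$. Give row
$i$ and column $j$ the weights
\[
t_i=a\|Y_{i\cdot}\|+\|w_i\|^2,\qquad t_j=a\|H_{\cdot j}\|+\|w_j\|^2 .
\]
By (\ref{loo}), $|H_{ij}|\le t_i+t_j$. Let $T$ be the smallest power of two
with $T\ge\sqrt p\,b(H)$; then $1/N\le T\le1$. From now on $t$ ranges over the
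powers of two in $[N^{-2},T]$, of which there are at most $CL$. Let $s_t$ be
the number of lines of weight greater than $t/2$. Summing a geometric series
for each line gives
\begin{equation}\label{weights}
\sum_ts_tt^2\le\frac43\sum_\ell\min(T,2t_\ell)^2\le C(a^2+T\nu),
\end{equation}
where we used $\min(T,2x+2y)^2\le8x^2+4Ty$ for $x,y\ge0$.

\emph{The blocks.} For each $t$ consider the two blocks of entries
\[
\{i:t/2<t_i\le t\}\times\{j:t_j\le t\},\qquad
\{i:t_i\le t/2\}\times\{j:t/2<t_j\le t\}.
\]
All these blocks are disjoint. An entry in none of them either lies on a line
of weight greater than $T$, or has $|H_{ij}|\le2N^{-2}$. So the part $H_0$ of
$H$ outside the blocks satisfies
\begin{equation}\label{outside}
p\|H_0\|_F^2\le p\,b(H)^2s_T+N^{-2}\le s_TT^2+N^{-2}\le C(a^2+T\nu)+N^{-2}.
\end{equation}

Let $I\times J$ be a nonempty block of the first kind. Then
$1\le|I|\le s_t$, and $J$ omits at most $s_t$ columns. On this block
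$H_{ij}=(Y_I\Psi^I)_{ij}+\ip{x_i}{x_j}$, with the concatenated vectors
\[
x_i=\Bigl(\frac a{\sqrt t}Y_{i\cdot},\ \frac{\sqrt t}a\Phi e_i,\ w_i\Bigr),
\qquad
x_j=\Bigl(\frac{\sqrt t}a(\Psi-\Psi^I)e_j,\ \frac a{\sqrt t}H_{\cdot j},\
w_j\Bigr).
\]
Set $x_\ell=0$ on the other lines. By (\ref{loo}) and the definition of the
weights,
\[
\|Y_I\|_F^2\le\frac{s_tt^2}{a^2},\qquad\|x_\ell\|^2\le6t,\qquad
\sum_\ell\|x_\ell\|^2\le3s_tt+\frac{a^2}t+2\nu .
\]
Thus the restriction of $H$ to the block belongs to the family
(\ref{family}) with
\[
r=r_t=\lceil3s_t+a^2/t^2+2\nu/t\rceil\le4s_t+a^2/t^2+2\nu/t .
\]
A block of the second kind is treated in the same way, exchanging the roles of
$\Phi H$ and $Y\Psi$ and leaving out its columns. By (\ref{weights}), the sum
of $r_tt^2$ over the nonempty blocks is at most $C(La^2+T\nu)$.

\emph{Summation.} Adding the conclusions of Lemma~\ref{lem:count} over the
blocks and using (\ref{outside}), we obtain
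\[
\|\PO H\|_F^2\ge(1-\eps/2)p-N^{-2}-CL^4a^2-CL^3T\nu .
\]
By the choice of $\mu$ and the inequality $\|AB\|_*\le\|A\|_F\|B\|_F$,
\[
\nu\le\|(\Id-\Phi_\lambda)H(\Id-\Psi_\lambda)\|_*+2N^{-2}.
\]
By (\ref{defa}), $L^4a^2=C_1^2p/K^2$. Since $p\ge1/N$, we have
$CL^4a^2+CL^3N^{-2}\le\eps p/2$ for large $K$ and $N$. As
$T\le\min\{1,2\sqrt p\,b(H)\}$, this proves (\ref{rsc}).
\end{proof}

\begin{thm}\label{thm:main}
For every $\eps\in(0,1)$ and $\kappa\ge1$ there is a constant $K$ with the
following property. Let $X$ be any $m\times n$ matrix, let $\Omega$ be sampled
as in (\ref{model}), and put $\gamma=1-(1-\eps)p$. With probability at least
$1-N^{-10}$, for all $\lambda>0$ with $\lambda\ge K\beta\log^4N$:
\begin{enumerate}
\item[(a)] Problem (\ref{crit}) has a unique solution $\hat Z_\lambda$. It
satisfies $b(\hat Z_\lambda)\le\sqrt{2/p}\,\beta$ and
$\rnk\hat Z_\lambda\le Cp\min(m,n)\beta^2/\lambda^2$.
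\item[(b)] For every $Z^0$ with $b(Z^0)\le3\beta/\sqrt p$, in particular for
$Z^0=0$, the iterates (\ref{iter}) satisfy
\begin{equation}\label{contract}
\|\PP(Z^{k+1}-\hat Z_\lambda)\|_F\le\gamma\,\|\PP(Z^k-\hat Z_\lambda)\|_F
\qquad\text{for all }k\ge0 .
\end{equation}
Consequently
\[
\|Z^{k+1}-\hat Z_\lambda\|_F\le\gamma^k\|Z^0-\hat Z_\lambda\|_F,\qquad
f_\lambda(Z^{k+1})-f_\lambda(\hat Z_\lambda)
\le\tfrac12\gamma^{2k}\|Z^0-\hat Z_\lambda\|_F^2 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
First let $N\ge N_0(\eps,\kappa)$, so that the lemmas apply, and work on the
event of Lemma~\ref{lem:rsc}. Let $\hat Z$ be a solution. For any $Z$ and
$H=Z-\hat Z$, (\ref{rsc}) and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{growth}
(1-\eps)p\|H\|_F^2\le\|\PO H\|_F^2+CL^3\sqrt p\,b(H)D(Z).
\end{equation}

(a) If $Z$ is another solution, it has the same $G$. So $\PO H=0$ and
$D(Z)=0$, and (\ref{growth}) gives $H=0$. The two bounds follow from
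Lemma~\ref{lem:reg}, because
$\rnk\hat Z\le\min(\|\Phi\|_F^2,\|\Psi\|_F^2)$ by Lemma~\ref{lem:basic}(b).

(b) Let $H^k=Z^k-\hat Z$ and $k_0=\lceil\log(5\sqrt N)/((1-\eps)p)\rceil$.
By (a) and Lemma~\ref{lem:step}(a), $\sqrt p\,b(H^k)\le(5+\sqrt{pk})\beta$.
So there is $C_3=C_3(\eps)\ge1$ such that
\begin{equation}\label{rows}
\sqrt p\,b(H^{k+1})\le C_3\sqrt L\,\beta
\end{equation}
for $0\le k\le k_0$.

We claim that, for any $k$, (\ref{rows}) implies (\ref{contract}). Indeed,
the coefficient of $D(Z^{k+1})$ in (\ref{growth}) is then at most
$CC_3L^{7/2}\beta\le\eps\lambda\le\gamma\lambda$, as $K$ is large. Hence, by
(\ref{growth}) and Lemma~\ref{lem:step}(b),
\[
\|\PP H^{k+1}\|_F^2\le\gamma\bigl(\|H^{k+1}\|_F^2+\lambda D(Z^{k+1})\bigr)
\le\gamma\|\PP H^k\|_F\|\PP H^{k+1}\|_F ,
\]
which proves the claim.

Thus (\ref{contract}) holds for $k\le k_0$. Since
$\|H^0\|_F\le5\beta\sqrt{N/p}$, we get $\|\PP H^{k_0}\|_F\le\beta/\sqrt p$.
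For all $k\ge k_0$, Lemma~\ref{lem:step}(b) now gives
$b(H^{k+1})\le\|H^{k+1}\|_F\le\beta/\sqrt p$. So (\ref{rows}), and with it
(\ref{contract}), holds for every $k$. The two consequences follow from
Lemma~\ref{lem:step}(b) and (c).

Finally, enlarge $K$ so that $K\log^4N\ge4N$ for $2\le N<N_0$. For such $N$,
both $\|\PO X\|$ and $\|W^0\|$ are at most
$\sqrt N\beta+3\sqrt{N/p}\,\beta\le\lambda$. So zero is a solution and $Z^k=0$
for $k\ge1$. All solutions have the same residual, hence the same nuclear
norm, and so zero is the only one.
\end{proof}

\section{From upper to lower bounds}
We now show that the rate in Theorem~\ref{thm:main} cannot be improved, and
that its range of $\lambda$ can be improved only in the logarithmic factor.
One matrix of rank one suffices for both.

\begin{thm}\label{thm:lower}
Let $X$ be the $n\times n$ matrix of ones, $p_{ij}=p$ and $Z^0=0$. Suppose
that $d=np$ satisfies $d/\log^{16}n\to\infty$ as $n\to\infty$. With
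probability tending to one, $\sqrt{d/2}\le\beta\le\sqrt{2d}$, and the
following hold for all $k\ge0$ and every solution $\hat Z_\lambda$.
\begin{enumerate}
\item[(a)] The value $\lambda=d^{3/4}$ satisfies (\ref{range}), and for it
\[
\|Z^k-\hat Z_\lambda\|_F\ge\bigl((1-p)^k-o(1)\bigr)\|\hat Z_\lambda\|_F .
\]
\item[(b)] For $0<\lambda\le\sqrt d$,
\[
\|Z^k-\hat Z_\lambda\|_F\ge
\bigl(1-p-3kp\lambda/\beta-o(1)\bigr)\|\hat Z_\lambda\|_F .
\]
\end{enumerate}
In both cases $\hat Z_\lambda\ne0$, and the terms $o(1)$ are uniform in $k$
and $\lambda$.
\end{thm}
\begin{proof}
Let $A=\PO X$. By the scalar and matrix Bernstein inequalities, with
probability tending to one every line of $A$ has between $d/2$ and $2d$ ones,
and $\|A-pX\|\le C\sqrt{dL}$. This gives the bounds on $\beta$, and
(\ref{range}) for $\lambda=d^{3/4}$. Put $e(Z)=\ip X{X-Z}/n^2$. For any $Z$,
\begin{equation}\label{mean}
\bigl|\ip X{\PO(X-Z)}-pn^2e(Z)\bigr|=|\ip{A-pX}{X-Z}|
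\le C\sqrt{dL}\,(n+\|Z\|_*).
\end{equation}
Write $\hat Z=\hat Z_\lambda$. Since $f_\lambda(\hat Z)\le f_\lambda(X)$, we
have $\|\hat Z\|_F\le\|\hat Z\|_*\le n$. Also $\PO(X-\hat Z)=\lambda G$ and
$|\ip XG|\le n$. So in both cases (\ref{mean}) gives
\[
|e(\hat Z)|\le\lambda/d+C\sqrt{L/d}=o(1).
\]
In particular $\hat Z\ne0$.

(a) By Lemma~\ref{lem:step}(c) with $Z=Z^k$, the objective does not increase.
Hence $\|Z^k\|_*\le f_\lambda(0)/\lambda\le nd/\lambda$. By (\ref{sub}),
$Z^{k+1}=Z^k+\PO(X-Z^k)-\lambda G^{k+1}$, and (\ref{mean}) gives
\[
|e(Z^{k+1})-(1-p)e(Z^k)|
\le p\bigl(\lambda/d+C\sqrt{L/d}+C\sqrt{dL}/\lambda\bigr)=o(p).
\]
As $e(Z^0)=1$, we get $e(Z^k)=(1-p)^k+o(1)$ uniformly in $k$. Now use
$\|Z^k-\hat Z\|_F\ge n|e(Z^k)-e(\hat Z)|$ and $\|\hat Z\|_F\le n$.

(b) Let $R=X-A=\PP X$. Then $\|R\|_F\le n$ and
$\|R\|_*\le n+\sqrt n\|A\|_F\le2n\sqrt d$. By (\ref{sub}),
$\PP Z^k=-\lambda\sum_{l=1}^k\PP G^l$, so
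\[
\ip R{Z^k}\le2k\lambda n\sqrt d\le3n^2kp\lambda/\beta .
\]
On the other hand,
\[
\ip R{\hat Z}=(1-p)n^2(1-e(\hat Z))-\ip{A-pX}{\hat Z}=(1-p+o(1))n^2 .
\]
The claim follows from $n\|Z^k-\hat Z\|_F\ge\ip R{\hat Z-Z^k}$ and
$\|\hat Z\|_F\le n$.
\end{proof}

Let $p\le1/2$, and take $k$ to be a large constant multiple of $1/p$.
Part (a) then shows that $\gamma$ cannot be replaced by $1-(1+\eps)p$ in
Theorem~\ref{thm:main}. Part (b) shows that when $\lambda=o(\beta)$, the
relative error after these $k$ steps is still at least $1/2-o(1)$. So no bound
of the form $C(1-cp)^k$ holds there.

\subsection{Initialization and Computation}
In practice Soft-Impute is run with warm starts on a decreasing grid of values
of $\lambda$. Suppose the grid lies in the range (\ref{range}); it may be
chosen after seeing the data. Fix $\xi\in(0,1]$, and perform
\[
1+\Bigl\lceil\frac{\log(5\sqrt N/\xi)}{(1-\eps)p}\Bigr\rceil
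\]
iterations at each grid point, beginning with $Z^0=0$. If a stage starts with
$b(Z^0)\le3\beta/\sqrt p$, then
$\|Z^0-\hat Z_\lambda\|_F\le5\beta\sqrt{N/p}$. By Theorem~\ref{thm:main} its
output $Z$ satisfies $\|Z-\hat Z_\lambda\|_F\le\xi\beta/\sqrt p$. Hence
$b(Z)\le(\sqrt2+1)\beta/\sqrt p$, and $Z$ is a valid start for the next stage.
Every solution on the grid is therefore computed to this accuracy with
$O(p^{-1}\log(N/\xi))$ thresholded SVDs, whatever the spacing of the grid.

We have not optimized $K$ or the power of the logarithm, and (\ref{range}) is
not meant as a numerical prescription. Whether $\log^4N$ can be removed
remains open. Below the range (\ref{range}) the iteration still converges
\cite{MHT09,MHT10}, but we prove no upper bound on its rate.

\end{document}
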